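# A Short Proof of the Equivalence of Hard Attention Transformers and BSS-Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ehrmuth showed that recursive hard attention transformers with circuit activations compute the same functions as BSS-machines, and that with feedforward activations they match linear BSS-machines with degree-2 branching. We give a short proof of both equivalences, including their polynomial-time versions. One construction covers both kinds of activation and both kinds of recursion. It keeps all intermediate results at the last position, so that one attention head evaluates a conditional, and it stores the tape in two linked lists that are never modified.

## 1 Introduction

Simulations of machines by neural networks go back to Siegelmann and Sontag [1995], who stored a Turing tape in the stacks of a recurrent network. For transformers, Pérez et al. [2021] and Merrill and Sabharwal [2024] recover a tape cell by searching the generated sequence for the last write to it. Li et al. [2026] and Yin and Gao [2026] simulate word RAMs and Turing machines with transformers that feed whole vectors back into their input.

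These results concern discrete data. Bergsträßer et al. [2024] studied hard attention on sequences of numbers and described one pass by affine maps and inequalities of degree 2. Ehrmuth [2026] characterized iterated passes exactly, in terms of the machines of Blum, Shub, and Smale [1989]. We know of no other proof of that characterization.

**Motivation** Almost all of Ehrmuth's proof is spent on simulating a machine by a transformer. One transformer is built for recursion that rewrites the sequence, and a second for recursion that only appends to it. Each is verified coordinate by coordinate and then adapted to feedforward networks. The adaptation is needed because a ReLU network cannot multiply an unbounded value by a bit. It uses a growth estimate for transformer layers and carries an upper bound on all values from one iteration to the next.

**Main Results** We reprove the equivalences (Theorem 6.1) from two observations.

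1. Suppose a value $u$ is stored at the last position and all other positions store $0$. A head with scores $(0,\dots,0,q)$ returns $u$ if $q>0$ and $0$ otherwise. This is an exact conditional, and it needs no bound on $u$. Since the other positions only ever obtain $0$ as a result, they can keep their vectors, and the two kinds of recursion coincide.
2. Each generated vector can hold a few cells at the tape head and two pointers to the rest of the tape. A shift then follows one pointer and creates another. No search for the last write is needed, and the input vectors already form both halves of the initial tape.

Several ingredients are borrowed. Testing a sign by attention, splitting a quadratic polynomial between query and key, and the algorithm of Section 3 all appear in Ehrmuth [2026]. Bergsträßer et al. [2024] also use an appended zero vector as a threshold. Switching off a head by attending to a zero value is familiar from attention sinks [Fesser et al., 2026]. Looking up a position by minimizing a distance is standard [Pérez et al., 2021; Yang et al., 2025], as is compiling expressions into layers [Weiss et al., 2021]. Storing stacks as immutable linked lists is classical [Okasaki, 1998]. Our contribution is their combination into one short argument, which assumes no result from these works.

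**Organization** Section 2 fixes the models, and Section 3 treats the easy direction. Section 4 shows that transformers evaluate a small language of terms. Section 5 writes a machine step in that language. The verifications are in the appendix.

## 2 Preliminaries

We use the models of Ehrmuth [2026]. The sequence $X$ with $\overline y$ appended is written $X\mid\overline y$. The bracket $[q>0]$ is $1$ if $q>0$ and $0$ otherwise.

### 2.1 Algebra

Throughout, $R$ is a *$\mathbb Z$-ordered ring*: a ring containing $\mathbb Z$, with a total order that extends the order of $\mathbb Z$ and is preserved by addition and by multiplication with nonnegative elements. Ehrmuth's definition mentions partial orders, but the sign function and the proofs there use totality. Appendix E shows that it cannot be dropped.

A *polynomial* is a function built from variables and constants of $R$ by $+$ and $\times$. It is *affine* if it has the form $c+\sum_\nu c_\nu x_\nu$. It has *degree at most 2* if it is a sum of products of two affine functions. We never use commutativity.

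### 2.2 Transformers

**Definition 2.1.** A *transformer* $T$ of dimension $D$ maps $X=(X_1,\dots,X_N)\in(R^D)^*$ to a sequence of length $N+1$. It sets $X_{N+1}=0$, applies an input embedding to each $X_i$, and adds the integer $i$ to a fixed coordinate. The resulting vectors $Y_i$ pass through finitely many layers, each with finitely many heads and an activation function.

A head with attention function $f$ *selects*, for each position $i$, the least $j\in\{1,\dots,N+1\}$ that maximizes the *score* $f(Y_i,Y_j)$. The activation function computes the new $Y_i$ from the old one and the vectors selected for $i$.

We write $\mathbf{FCirc}_R$ for polynomial maps and $\mathbf{FF}_R$ for compositions of affine maps and ReLU. The class $\mathbf{DPA}_R$ consists of the dot products $(\overline x,\overline y)\mapsto A\overline x\cdot B\overline y$ with $A,B\in R^{D\times D}$.

### 2.3 BSS-Machines

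**Definition 2.2.** A *BSS-machine* has a tape $(x_i)_{i\in\mathbb Z}$ over $R$ and finitely many states of the following kinds.

- The input state $z_{in}$ leaves the tape unchanged.
- A computation state $z$ replaces $(x_1,\dots,x_m)$ by its image under a polynomial map $p_z\colon R^m\to R^m$.
- A left shift replaces every $x_i$ by $x_{i+1}$. A right shift replaces every $x_i$ by $x_{i-1}$.
- A branching state $z$ has a polynomial $p_z\colon R^m\to R$. It passes to $\sigma_1(z)$ if $p_z(x_1,\dots,x_m)\ge0$ and to $\sigma_0(z)$ otherwise.
- The output state $z_{out}$ ends the computation.

States of the first three kinds have a single successor $\sigma(z)$. On input $(b_1,\dots,b_n)$, the machine starts in $z_{in}$ with $x_i=b_i$ and $x_{1-i}=1$ for $1\le i\le n$, and zeros elsewhere. If it reaches $z_{out}$, it outputs $(x_1,\dots,x_k)$, where $k\ge0$ is least with $x_{-k}=0$.

Using one $m\ge1$ for all states loses nothing, since polynomial maps can be padded with unchanged coordinates.

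### 2.4 Recursion

**Definition 2.3.** Fix a transformer $T$, two coordinates $hlt$ and $trim$, and projections $p_{in}\colon R\to R^D$ and $p_{out}\colon R^D\to R$. On input $(b_1,\dots,b_n)$, start from $X=(p_{in}(b_1),\dots,p_{in}(b_n))$.

- An iteration of **R**-*recursion* replaces $X$ by $T(X)$.
- An iteration of **S**-*recursion* appends the last vector of $T(X)$ to $X$.

The run stops as soon as $X$ ends in a vector with $hlt\ne0$. Its output lists, in order, the values of $p_{out}$ on the vectors with $trim\neq0$.

We allow affine projections. Our construction only needs projections that write or read one coordinate.

We treat three *settings* at once. Settings I and II are the two main equivalences of Ehrmuth [2026]. For Setting III, that paper states the simulation of machines by transformers.

| Setting | Computation states | Branching states | Input embedding, activations | Attention |
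|---|---|---|---|---|
| I | polynomial | polynomial | $\mathbf{FCirc}_R$ | $\mathbf{DPA}_R$ |
| II | affine | degree at most 2 | $\mathbf{FF}_R$ | $\mathbf{DPA}_R$ |
| III | affine | polynomial | $\mathbf{FF}_R$ | $\mathbf{FCirc}_R$ |

From now on a setting is fixed, and all machines and transformers belong to it. An *operation* is a scalar function allowed in its computation states. A *test* is a function allowed in its branching states.

## 3 Simulating Transformers with BSS-Machines

A machine can evaluate a transformer directly from Definition 2.1. The one obstacle is that a linear machine cannot store a score. It does not have to, because comparing two scores is a single branching on $f(Y_i,Y_j)-f(Y_i,Y_{j'})$. For dot products this polynomial has degree at most 2. Appendix A supplies the tape management.

**Theorem 3.1.** *Every partial function computed by a transformer under **R**- or **S**-recursion is computed by a BSS-machine. A run of $t$ iterations on an input of length $n$ takes $O((n+t)^3)$ machine steps.*

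## 4 Evaluating Terms with Transformers

Let $\delta(x)=x^2$ in Setting I, and $\delta(x)=\mathrm{ReLU}(x)+\mathrm{ReLU}(-x)$ otherwise. Then $\delta$ is an allowed activation, $\delta(0)=0$, and $\delta(k)\ge1$ for all integers $k\neq0$.

For $X=(X_1,\dots,X_N)$ and $a\in R$, let $X[a]$ be $X_j$ for the least $j\in\{1,\dots,N+1\}$ that minimizes $\delta(j-a)$. Thus $X[a]=X_a$ for $a\in\{1,\dots,N\}$. Its value at other addresses will not matter.

**Definition 4.1.** Fix $d\ge1$. *Terms* are the functions from nonempty sequences $X\in(R^d)^*$ to $R$ built by the following rules, where $a$, $u$ and the entries of $\overline u$ are terms.

1. The length $N$ of $X$ is a term.
2. $g(\overline u)$ is a term for each operation $g$. This includes constants.
3. Each coordinate of $X[a]$ is a term.
4. $[q(\overline u)>0]\cdot u$ is a term for each test $q$.

The term $u'+[q>0]\cdot(u-u')$ chooses between $u$ and $u'$. The condition $q\ge0$ is the negation of $-q>0$, and an equality is a pair of inequalities. Terms are therefore closed under finite case distinctions on such conditions.

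To evaluate terms, the transformer first computes the bit $e_i$ that is $1$ at $i=N+1$ and $0$ elsewhere. It then treats one subterm after another, with a single invariant:

$$\text{for each subterm } u \text{ treated so far, position } i \text{ stores } e_i\,u(X). \tag{1}$$

Rule 4 is the first observation of the introduction. At the end, the transformer adds the results to the original vectors, which changes only the appended zero vector. Identifying $R^d$ with $R^d\times\{0\}\subseteq R^D$, we obtain:

**Lemma 4.2.** *For every $d$-tuple $F$ of terms and every $\overline c\in R^d$, there is a transformer $T$ of some dimension $D\ge d$ that maps the empty sequence to $(\overline c)$ and every nonempty $X\in(R^d)^*$ to $X\mid F(X)$.*

On sequences over $R^d$, such a transformer has the same run under **R**- and **S**-recursion.

## 5 Simulating BSS-Machines with Terms

Fix a machine $M$ and identify its states with distinct integers $\ge2$. We use $d=m+6$ coordinates:

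- $s$ holds the state;
- $\overline w=(w_1,\dots,w_m)$ holds the cells $x_1,\dots,x_m$;
- $\ell$ and $r$ point to the remaining cells on the left and right;
- $v$ holds an input or output value;
- $trim$ and $hlt$ are the two flags.

The projection $p_{in}$ writes its argument to $v$ and zeros elsewhere, and $p_{out}$ reads $v$. Input vectors thus have $s=0$. All generated vectors will have $s>0$.

### 5.1 Storing the Tape

Every position is a node in a left list and in a right list. For an address $a$ and $\overline y=X[a]$, the following terms give its entry and its successor in each list.

| | $\mathrm{top}_\ell(a)$ | $\mathrm{next}_\ell(a)$ | $\mathrm{top}_r(a)$ | $\mathrm{next}_r(a)$ |
|---|---|---|---|---|
| $y_s>0$ | $y_{w_1}$ | $y_\ell$ | $y_{w_m}$ | $y_r$ |
| otherwise | $1$ | $a+1$ | $y_v$ | $a+1$ |

The first generated vector is an *end marker* with $s=1$ and $\overline w=0$, whose pointers lead back to itself. Read from position 1, the left list then consists of $n$ ones followed by zeros. The right list consists of the input followed by zeros. These are the two halves of the initial tape.

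### 5.2 Generating the Next Vector

Let $s,\overline w,\ell,r$ denote the coordinates of the last vector $X[N]$. Put

$$\overline w^{+}=(w_2,\dots,w_m,\mathrm{top}_r(r)),\qquad \overline w^{-}=(\mathrm{top}_\ell(\ell),w_1,\dots,w_{m-1}),$$

and let $\overline w^{\,0}$ have the entries $\mathrm{top}_r(\mathrm{next}_r^{\,i}(1))$ for $i=0,\dots,m-1$. The next vector $F(X)$ is given by the following table. The coordinates $v$, $trim$ and $hlt$ are $0$ unless listed.

| Case | new $s$ | new $\overline w$ | new $\ell$ | new $r$ | other |
|---|---|---|---|---|---|
| $s=0$ | $1$ | $0$ | $N+1$ | $N+1$ | |
| $s=1$ | $z_{in}$ | $\overline w^{\,0}$ | $1$ | $\mathrm{next}_r^{\,m}(1)$ | |
| $s=z_{in}$ | $\sigma(s)$ | $\overline w$ | $\ell$ | $r$ | |
| computation | $\sigma(s)$ | $p_s(\overline w)$ | $\ell$ | $r$ | |
| branching, $p_s(\overline w)\ge0$ | $\sigma_1(s)$ | $\overline w$ | $\ell$ | $r$ | |
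| branching, $p_s(\overline w)<0$ | $\sigma_0(s)$ | $\overline w$ | $\ell$ | $r$ | |
| left shift | $\sigma(s)$ | $\overline w^+$ | $N$ | $\mathrm{next}_r(r)$ | |
| right shift | $\sigma(s)$ | $\overline w^-$ | $\mathrm{next}_\ell(\ell)$ | $N$ | |
| $s=z_{out}$, $\mathrm{top}_\ell(\ell)\ne0$ | $s$ | $\overline w^+$ | $\mathrm{next}_\ell(\ell)$ | $\mathrm{next}_r(r)$ | $v=w_1$, $trim=1$ |
| $s=z_{out}$, $\mathrm{top}_\ell(\ell)=0$ | $s$ | $\overline w$ | $\ell$ | $r$ | $hlt=1$ |

For any other $s$, set $F(X)=0$. Since $M$ has finitely many states, this is a finite case distinction, so $F$ is a tuple of terms. We apply Lemma 4.2 to $F$, taking for $\overline c$ the end marker with $s=\ell=r=1$ and zeros elsewhere.

**Theorem 5.1.** *The resulting transformer computes the same partial function as $M$, under both **R**- and **S**-recursion. If $M$ halts after $t$ steps with an output of length $k$, the transformer halts after $t+k+3$ iterations.*

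## 6 Conclusion

Theorems 3.1 and 5.1 together give the characterization.

**Theorem 6.1** (Ehrmuth [2026]). *Let $R$ be a $\mathbb Z$-ordered ring. In each of the three settings, BSS-machines, transformers under **R**-recursion and transformers under **S**-recursion compute the same partial functions $R^*\to R^*$.*

**Time Complexity** Initially $n$ of the cells $x_i$ with $i\le0$ are nonzero, and a step increases this number by at most one. Hence $k\le n+t$, and Theorem 5.1 uses $O(n+t)$ iterations. With the cubic bound of Theorem 3.1, this yields:

**Corollary 6.2.** *For every input size measure in $\Omega(n)$, the three models of Theorem 6.1 compute the same functions in polynomial time.*

**Other Attention Schemes** Ties matter only for Rule 4. Appendix D adjusts that rule to obtain Theorem 6.1 for rightmost attention and Theorem 5.1 for average attention.

**Further Research** Our lookup sends an address from the last position to all earlier ones, which causal masking forbids. It would be interesting to know whether Setting II admits an equally short proof with masking.

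## A Proofs of Section 3

*Proof of Theorem 3.1.* Affine computation states can copy and permute nearby cells and write constants. Two branchings compare a cell with a constant. Once every data cell is paired with a tag from a finite set of integers, the machine can therefore be programmed like a one-tape Turing machine. It can also carry a fixed number of registers along with its head, by swapping them with the cells it passes.

*Input and output.* The $n$ ones on the initial tape supply the tags. If $n>0$, change $x_0$ to $3$, so that it tags $b_1$. While the cell just left of the tagged pairs holds a $1$, swap this $1$ rightwards until it has passed the pair tagged $3$. Change that tag to $2$ and the moved $1$ to $3$, so that it tags the next input value. Then walk back along the tags. This takes $O(n^2)$ steps, and the reverse procedure converts tagged values into the output format.

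*One iteration.* Spread the tagged values into blocks of constant width, one per vector, and apply $p_{in}$. Block $i$ has room for $X_i$ and for the old and new $Y_i$. To start an iteration, append a block with $X_{N+1}=0$ and compute all embeddings in one sweep, counting $i$ in a register.

For each layer and each $i$, mark block $i$ and load $Y_i$ into registers. For each head, sweep from left to right, keeping the best vector $Z$ found so far. Start with $Z=Y_1$, and replace $Z$ by $Y_j$ unless
$$f(Y_i,Z)-f(Y_i,Y_j)\ge0.$$
This is an allowed branching in every setting. Return to the mark and apply the activation function. In Setting I, this takes one computation state. In Settings II and III, it takes a fixed number of affine states and one branching per ReLU. The same holds for the input embedding.

After the last layer, copy the new $Y_i$ to $X_i$, for all $i$ under **R**-recursion and for $i=N+1$ under **S**-recursion.

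*Halting.* Before each iteration, inspect $hlt$ in the last block, if there is one. If it is nonzero, discard the blocks with $trim=0$, apply $p_{out}$ to the others, close the gaps and convert to the output format.

With $N\le n+t$ vectors, each iteration and each conversion takes $O((N+1)^2)$ steps. □

## B Proofs of Section 4

*Proof of Lemma 4.2.* Each layer has one head. Every layer but the last writes to fresh coordinates and preserves the others, and $D$ is chosen large enough for this. After the embedding, position $i$ stores $X_i$, $i$ and the constant $1$.

We use two facts throughout. A layer that ignores its head applies any allowed activation to the values stored at each position. A sum of products of a value stored at $i$ with a value stored at $j$ is a dot product, so it is an allowed score in every setting.

Assume for now that $N\ge1$.

*The bit $e_i$.* With score $j$, every position selects $N+1$. This *broadcasts* any value stored at the last position, so all positions can obtain $N$. Next use the score
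$$j-2(N+1-i)\,\delta(j-N).$$
Position $N+1$ selects $N+1$. For $i\le N$, the score equals $N$ at $j=N$ and is at most $N-1$ elsewhere, so $i$ selects $N$. The selected position minus $N$ is $e_i$.

We now establish (1) by induction over Definition 4.1, omitting the argument $X$.

*Rule 1.* The score $(2e_i-1)\,j$ selects position $1+e_iN$. Subtract $1$.

*Rule 2.* Position $i$ stores $e_i\overline u$ and computes
$$g(e_i\overline u)-g(0)(1-e_i)=e_i\,g(\overline u).$$
If $g$ is affine, the left side is affine in the stored values.

*Rule 3.* Broadcast $a$, and let each position $j$ compute $\delta(j-a)$. Use the score
$$(1-e_i)\,j-e_i\,\delta(j-a)$$
and copy the first $d$ coordinates of the selected vector. The last position obtains $X[a]$. All others select $N+1$ and obtain $X_{N+1}=0$.

*Rule 4.* The score $e_ie_j\,q(\overline u)$ is allowed in each setting.

- In Setting I, Rule 2 provides $e_i\,q(\overline u)$ at position $i$. Multiply it by $e_j$.
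- In Setting II, write $q=\sum_\nu g_\nu h_\nu$ with $g_\nu,h_\nu$ affine. The score is $\sum_\nu\big(e_i\,g_\nu(\overline u)\big)\big(e_j\,h_\nu(\overline u)\big)$, and Rule 2 provides the factors.
- In Setting III, the score is $e_ie_j\,q(e_i\overline u)$, a polynomial in stored values.

Copy $e_ju$ from the selected position $j$. For $i\le N$, all scores are $0$, so $i$ selects position $1$ and obtains $e_1u=0$. The last position has the scores $(0,\dots,0,q(\overline u))$. It selects itself and obtains $u$ if $q(\overline u)>0$. Otherwise it selects position $1$ and obtains $0$.

*The last layer.* Apply the induction to the coordinates of
$$F'=F+[1-2N>0]\cdot(\overline c-F).$$
The last layer outputs $X_i+e_iF'$ in the first $d$ coordinates and zeros elsewhere. For $N\ge1$ we have $F'=F$, so the output is $X\mid F(X)$.

Finally, let $N=0$. Every head selects the only position, and the computed bit is $e_1=1$. Rule 2 still applies its operation, and the head of Rule 4 returns its argument $u$. Whatever vector $\overline y$ the layers for $F$ produce, the output is therefore $\overline y+(\overline c-\overline y)=\overline c$. □

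## C Proofs of Section 5

*Proof of Theorem 5.1.* By Lemma 4.2, both recursions only append vectors and have the same run. Let the input be $(b_1,\dots,b_n)$. The first iteration puts the end marker at position $n+1$, also when $n=0$.

From then on, every generated vector has $s>0$ and pointers in $\{1,\dots,N\}$. Indeed, while this holds, both maps $\mathrm{next}$ send $\{1,\dots,N\}$ to itself, so every remaining row of the table preserves it. For $1\le a\le N$ we can therefore define infinite sequences by

$$\lambda(a)=\big(\mathrm{top}_\ell(a),\lambda(\mathrm{next}_\ell(a))\big),\qquad \rho(a)=\big(\mathrm{top}_r(a),\rho(\mathrm{next}_r(a))\big).$$

They do not change when further vectors are appended. By Section 5.1,

$$\lambda(1)=(\underbrace{1,\dots,1}_{n},0,0,\dots),\qquad \rho(1)=(b_1,\dots,b_n,0,0,\dots), \tag{2}$$

and the coordinates of the last vector satisfy

$$\lambda(N)=(w_1,\lambda(\ell)),\qquad \rho(N)=(w_m,\rho(r)). \tag{3}$$

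Say that the last vector *represents* the configuration with state $s$ and tape $x$ if

$$\lambda(\ell)=(x_0,x_{-1},\dots),\qquad \overline w=(x_1,\dots,x_m),\qquad \rho(r)=(x_{m+1},x_{m+2},\dots).$$

*Input.* By (2) and the row $s=1$, the second generated vector represents the initial configuration.

*Steps.* Suppose the last vector represents a configuration with $s\ne z_{out}$. We claim that the next vector represents its successor. For input, computation and branching states, the table repeats Definition 2.2. For shifts, (3) shows that the new left list, window and right list are

$$\begin{aligned}
\text{left shift:}\quad&(x_1,x_0,\dots),&&(x_2,\dots,x_{m+1}),&&(x_{m+2},x_{m+3},\dots),\\
\text{right shift:}\quad&(x_{-1},x_{-2},\dots),&&(x_0,\dots,x_{m-1}),&&(x_m,x_{m+1},\dots),
\end{aligned}$$

as required. None of these rows sets $trim$ or $hlt$. In particular, the transformer runs forever if $M$ does.

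*Output.* Suppose $M$ reaches $z_{out}$ after $t$ steps with tape $x$, and let $k$ be least with $x_{-k}=0$. Each use of the first row for $z_{out}$ removes one entry from the left list and advances the window by one cell. After $i\le k$ uses, we thus have $\mathrm{top}_\ell(\ell)=x_{-i}$ and $w_1=x_{i+1}$. So the row is used exactly $k$ times and emits $x_1,\dots,x_k$ with $trim=1$. The next iteration sets $hlt=1$ and $trim=0$. The output equals that of $M$, and the number of iterations is $2+t+k+1$. □

## D On Other Attention Schemes

Let heads select the rightmost maximizer or, when $\mathbb Q\subseteq R$, average over all maximizers. In Appendix B, the heads for broadcasting, for $e_i$ and for Rule 1 have no ties. Rule 3 has ties only at the last position and only for $a\notin\{1,\dots,N\}$. There we redefine $X[a]$ to be whatever the head returns.

In Rule 4, subtract $(1-e_i)e_j$ from the score. Positions $i\le N$ now attend only to positions $j\le N$, so they still obtain $0$. The last position obtains $[q>0]\cdot u$ whenever $q\ne0$. The case $q=0$ is handled as follows.

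- A rightmost head computes $[q\ge0]\cdot u$. Use $[q>0]\cdot u=u-[-q\ge0]\cdot u$.
- An averaging head applied to $u=1$ returns $\beta=1$, $\frac1{N+1}$ or $0$, according to whether $q$ is positive, zero or negative. Since $N\ge1$, the value $3\beta-2$ is nonzero, and it is positive exactly when $q>0$. Use a second head with this test.

The final test $1-2N$ never vanishes. We keep a single head for it, so the argument for $N=0$ is unchanged. Hence Lemma 4.2 and Theorem 5.1 hold for both schemes. Theorem 3.1 holds for rightmost attention by sweeping from right to left.

## E On Partial Orders

Let $R=\mathbb Z[\varepsilon]/(\varepsilon^2)$, and declare $a+b\varepsilon<a'+b'\varepsilon$ exactly when $a<a'$. This partial order is compatible with the ring operations and extends the order of $\mathbb Z$. Let a head select the least position whose score is maximal. We show that the equivalence in Setting I then fails.

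By testing $x\ge0$ and $-x\ge0$, a machine can halt on the input $(x)$ exactly when $x=0$. Now iterate any circuit transformer on the inputs $(k\varepsilon)$ for $k\in\mathbb Z$, ignoring the halting condition. Selections depend only on scores modulo $\varepsilon$. By induction over the layers, all values modulo $\varepsilon$ and all selections are independent of $k$.

After $t$ iterations, the coordinate $hlt$ of the last vector therefore equals $P_t(k\varepsilon)$ for a polynomial $P_t$ independent of $k$. Since $\varepsilon^2=0$,
$$P_t(0)=2P_t(\varepsilon)-P_t(2\varepsilon).$$
A transformer that halts on $(0)$ must therefore also halt on $(\varepsilon)$ or on $(2\varepsilon)$, so it does not compute the function of this machine.
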